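# The Optimal Additive Constant in Gradient-Variation Bounds for Online Convex Optimization with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with smooth long-term constraints that are accessed through a first-order oracle, at most twice per round. Qiu, Wei and Kolar obtained gradient-variation regret and constant violation in general normed spaces, with constants polynomial in a Bregman diameter. We determine how small the additive constant can be. We use the norm induced by the simple decision set, unit Lipschitz and smoothness constants, and Slater margin $1/4$.

For a fixed loss and every compact convex decision set, the minimax value of regret plus violation over $T$ rounds is $\Theta(\log(1+\min\{T,N\}))$. Here $N$ is the value of a cutting game on the set. The implied constants are absolute, and the lower bound allows randomization. For large $T$, the value is $\Theta(\log\log d)$ on the probability simplex and $\Theta(\log d)$ on the cube. It is bounded over the finite-dimensional subspaces of a Banach space exactly when the space is superreflexive.

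For varying losses, the additive constant $O(\log N)$ remains attainable when a variation budget and a Slater point are known, at the price of a larger coefficient on the variation term. On the simplex we determine this trade-off for deterministic learners, up to powers of $\log\log d$.

## 1 Introduction

In online convex optimization (OCO) with long-term constraints, a learner picks $x_t$ from a simple set $\mathcal X_0\subset\mathbb R^d$ and then sees a convex loss $f^t$. It competes with the feasible set $\mathcal X=\{x\in\mathcal X_0: g_k(x)\le0,\ k\in[K]\}$, but may play outside that set. Its performance is measured by

$$
\mathrm{Regret}(T)=\sum_{t=1}^Tf^t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf^t(u),\qquad
\mathrm{Violation}(T,k)=\sum_{t=1}^Tg_k(x_t).
$$

Qiu, Wei and Kolar (2020) bound the regret in terms of the gradient variation

$$
V_*(T)=\sum_{t=2}^T\max_{x\in\mathcal X_0}\|\nabla f^t(x)-\nabla f^{t-1}(x)\|_*^2 .
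$$

Under Slater's condition, their method has regret $O(\sqrt{V_*(T)}+1)$ and violation $O(1)$, with one linearization of the constraints per round. In particular, both quantities stay bounded when the loss is fixed. The result holds for any norm, but its constants are polynomial in the Bregman diameter $R$ of $\mathcal X_0$, which can grow with $d$. Their method for the simplex pays a factor $\log^2(Td)$ in regret and $\log(Td)$ in violation.

The coefficient of $\sqrt{V_*(T)}$ has to depend on the geometry, as it already does in online linear optimization. The status of the additive constant is less clear. Frank–Wolfe converges at rate $O(1/T)$ in every geometry, so multiplying an offline lower bound for smooth minimization by $T$ never gives more than an absolute constant. This leads to our question:

*How must the additive constant in regret and violation depend on the normed space?*

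We answer it for every decision set, up to absolute factors. Write

$$\mathrm{Cost}(T)=\mathrm{Regret}(T)+\max_k\mathrm{Violation}(T,k).$$

The answer is the logarithm of a *cutting index* $N=N(\mathcal X_0)$, defined in Section 2.

| Set $\mathcal X_0$ | Qiu, Wei and Kolar | Optimal value (this work) |
|---|---|---|
| General | $\mathrm{poly}(R)$ | $\Theta(\log N)$, where $N\le1+16R^2$ |
| Simplex | $O(\log^2(Td))$, or $\mathrm{poly}(R)$ | $\Theta(\log\log d)$ |
| Cube | $\mathrm{poly}(R)$ | $\Theta(\log d)$ |
| $\ell_p$ ball, $p\ge2$ | $\mathrm{poly}(R)$ | $\Theta(\min\{p,\log d\})$ |
| $\ell_p$ ball, $1\le p\le2$ | $\mathrm{poly}(R)$ | $\Theta(\log(1+\min\{p',\log d\}))$ |

*Table 1. Cost for a fixed loss, one constraint, Slater margin $1/4$ and $T\ge N$, under the normalization of Section 2. Here $p'=p/(p-1)$, and the constants in the last column do not depend on $p$.*

**Contributions.** Under this normalization we prove the following.

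- **A lower bound in every geometry.** Every randomized learner incurs cost $\Omega(\log(1+\min\{T,N\}))$. This holds with a fixed and known linear loss, one constraint, and a known Slater point.
- **Matching upper bounds.** For a fixed loss, a deterministic method attains this value without Slater's condition and without cancellation between rounds. For varying losses, given a budget $V\ge V_*(T)$ and a Slater point of constant margin, we obtain cost $O(R^4\sqrt V+\log N)$. These are bounds for the oracle model, and we do not claim computational efficiency.
- **The spaces that admit a constant.** Fixed-loss cost is bounded independently of dimension and horizon exactly in superreflexive spaces. In all other Banach spaces its worst case grows as $\Theta(\log T)$.
- **The trade-off on the simplex.** For deterministic guarantees $\mathrm{Cost}(T)\le A\sqrt V+B$, the optimal relation is $AB^{3/2}\approx\log^2d$ for $B$ between $\log\log d$ and $\log d$. Both the relation and the range hold up to powers of $\log\log d$.

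### 1.1 Related Work

Mahdavi, Jin and Yang (2012) proposed long-term constraints as a way to avoid projections. Yu and Neely (2020) obtained constant violation under Slater's condition. Sinha and Vaze (2024) and Yu, Lee and Lee (2026) treat adversarial or stochastic constraints without that condition, with $\tilde O(\sqrt T)$ violation for convex losses. Gradient-variation bounds are due to Chiang et al. (2012) and Yang et al. (2014), who also observed that first-order learners need smoothness. Yu and Zhao (2026) give a recent unified treatment. We know of no earlier result that determines the geometric dependence of the additive constant.

The closest lower bounds are offline. Guzmán and Nemirovski (2015) smooth a maximum of shifted affine functions and prove, for example, an error of $\Omega(1/(T\log d))$ on the cube for $T\le d$. Their hard function depends on $T$. We use the same template, but construct one function whose error is $\Omega(1/s)$ at every query $s$ up to a power of $N$. Our simplex construction also borrows their resisting oracle and their passage from $\ell_1$ to $\ell_\infty$. Hiding later pieces from a randomized algorithm by concentration is standard (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020).

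The cutting index is a margin version of the mistake bound of Littlestone (1988). Related parameters govern online learning (Srebro, Sridharan and Tewari, 2011) and nonsmooth optimization (Bullins et al., 2026). Acceleration with uniformly convex prox functions is studied by d'Aspremont, Guzmán and Jaggi (2018), whose summable rates anticipate the positive half of our characterization.

Our first algorithm builds on level methods (Lemaréchal, Nemirovskii and Nesterov, 1995; Lan, 2015). Its passage from one scale to all scales follows the submultiplicativity idea of Pisier (1975). Our second algorithm combines optimism with gradient sliding (Lan, 2016).

## 2 Problem Setup

Let $\|\cdot\|$ be a norm on $\mathbb R^d$. The letters $c,C$ denote positive absolute constants. We write

$$h[y](v)=h(y)+\langle\nabla h(y),v-y\rangle,\qquad g_+=\max\{0,g_1,\dots,g_K\}.$$

**Assumption 1.**

a) $\mathcal X_0$ is compact, convex and not a point. The set $\mathbb B=(\mathcal X_0-\mathcal X_0)/2$ is the unit ball of $\|\cdot\|$ in the subspace that it spans.

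b) All $f^t$ and $g_k$ are convex on $\mathcal X_0$. Their gradients have dual norm at most $1$ and are $1$-Lipschitz. The set $\mathcal X$ is nonempty.

Part a) holds for every unit ball and for the simplex with the $\ell_1$ norm. Every compact convex set other than a point satisfies it for a suitable norm. It implies that $\mathcal X_0$ has diameter $2$.

**Assumption 2 (Slater's condition).** The learner is given $\breve x\in\mathcal X_0$ and $\varsigma\in(0,1]$ with $g_k(\breve x)\le-\varsigma$ for all $k$.

**Assumption 3.** There is a differentiable, $1$-strongly convex function on $\mathcal X_0$ whose Bregman divergence satisfies $D(x,y)\le R^2$ on $\mathcal X_0$.

**Protocol.** In round $t$ the learner plays $x_t$. It receives the whole function $f^t$, and the values and gradients of all constraints at $x_t$. It may then *probe* one more point of $\mathcal X_0$ for the same information about the constraints. Plays and probes are both called *queries*. Computation is unrestricted, and we regard a learner as defined on every transcript. The algorithms of Qiu, Wei and Kolar fit this protocol.

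**The cutting game.** A position is a nonempty compact convex set $S\subseteq\mathcal X_0$, initially $\mathcal X_0$. The player names a center $z\in\mathcal X_0$. The adversary must then move to a position $S'\subseteq S$ with $\mathrm{dist}(z,S')>1/2$. The game ends when no such move exists.

The *cutting index* $N$ is one plus the largest number of moves that the adversary can force. By backward induction, the player can end the game with at most $N$ centers. We have $N\ge2$ because the diameter is $2$, and $N<\infty$ by Lemma 6 below.

## 3 Algorithms

The game involves only the scale $1/2$, but it controls all smaller scales.

**Lemma 1 (Selector).** Let $\nu\ge0$ be an integer. There is an online rule that, given nonempty compact convex sets $\mathcal X_0\supseteq S_1\supseteq S_2\supseteq\cdots$, picks $v_s\in S_s$ so that $\|v_s-v_{s-1}\|\le4\cdot2^{-\nu}$ for all but at most $N^{2\nu}$ indices $s$. The index $s=1$ is counted among the exceptions.

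See Appendix A.2 for the proof. Our first method uses this rule in place of the prox step of an accelerated level method.

**Algorithm 1 (fixed loss $f$).** Start from any $x\in\mathcal X_0$. In epoch $j=0,1,\dots$, set $\varepsilon=2(7/8)^j$ and let $\nu$ be the largest integer with $(2N)^{4\nu}\le2/\varepsilon$. Put

$$a=4\cdot2^{-\nu},\qquad n=\lceil2a^2/\varepsilon\rceil,\qquad\theta=1/(2n).$$

Initialize $x^\circ=v=x$ and $\lambda=\varepsilon/2$. Repeat the following until $n$ serious steps have occurred.

1. Play $y=(1-\theta)x+\theta v$.
2. Let $S$ be the set of $u\in\mathcal X_0$ with $f[y'](u)\le f(x^\circ)-\varepsilon+\lambda$ and $g_k[y'](u)\le0$, for all $k$ and all $y'$ played in this epoch. While $S$ is empty, double $\lambda$ and recompute $S$.
3. Pass $S$ to the selector and obtain $v'$. The selector is restarted in each epoch and whenever $\lambda$ changes.
4. If $\|v'-v\|\le a$, set $x\leftarrow(1-\theta)x+\theta v'$ and call the step *serious*. Otherwise call it *null*. In both cases set $v\leftarrow v'$.

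For varying losses, we work in batches and use the probes of one batch to prepare the next decision.

**Algorithm 2 (varying losses).** The inputs are $T$, $V$ and an integer $\tau\ge1$. Put

$$b=\tau+1,\quad\mu=\frac2\varsigma,\quad\Lambda=\frac{12}{\varsigma\tau^2}+\frac{\sqrt{bV}}R,\quad\alpha_s=\frac{2s}{\tau(\tau+1)},\quad\bar\alpha_s=\sum_{l\le s}\alpha_l .$$

If $T<3b$, run Algorithm 1 on $f^1$ throughout. Otherwise split the rounds into batches $1,\dots,I$, the first of length in $[b,2b)$ and the others of length $b$. In batch 1, run Algorithm 1 on $f^1$. In batch 2, play the average of the decisions of batch 1.

For $i\ge3$, let $F_i$ be the average loss of batch $i$, and let $\hat F_i$ be the last loss of batch $i-2$. Fix any $z_3\in\mathcal X_0$ and set $e_2=0$. The decision for batch $i$ is computed during batch $i-1$ as follows.

1. Set $v_0=\bar x_0=z_i$. For $s=1,\dots,\tau$, probe $y_s=(\bar\alpha_{s-1}\bar x_{s-1}+\alpha_sv_{s-1})/\bar\alpha_s$. With $\hat g_s=\max\{0,\max_kg_k[y_s]\}$, set
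$$v_s=\arg\min_{v\in\mathcal X_0}\ \alpha_s\big[\langle\nabla\hat F_i(y_s),v\rangle+\mu\hat g_s(v)+\Lambda D(v,z_i)\big]+\Lambda D(v,v_{s-1})$$
and $\bar x_s=(\bar\alpha_{s-1}\bar x_{s-1}+\alpha_sv_s)/\bar\alpha_s$.
2. Probe $\bar x_\tau$. The point to be played throughout batch $i$ is
$$x^{(i)}=\frac{\varsigma\bar x_\tau+g_+(\bar x_\tau)\breve x}{\varsigma+g_+(\bar x_\tau)}.$$
3. Let $W_i(v)=D(v,v_\tau)+\sum_s\alpha_sD(v,v_s)$. At the end of batch $i-1$, set
$$z_{i+1}=\arg\min_{v\in\mathcal X_0}\ \langle e_{i-1},v\rangle+\Lambda W_i(v).$$

After batch $i$, compute $e_i=\sum_s\alpha_s(\nabla F_i-\nabla\hat F_i)(y_s)$, using the points $y_s$ that prepared batch $i$.

## 4 Main Results

**Theorem 1 (Lower bound).** Let $\mathcal X_0$ satisfy Assumption 1a), and let $T\ge1$. For every randomized learner there is an instance satisfying Assumptions 1 and 2, with $K=1$, $\varsigma=1/4$ and a fixed linear loss announced in advance, such that

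$$\mathbb E\,\mathrm{Cost}(T)\ge c\ln(1+\min\{T,N\}).$$

For a fixed loss $f$, let $f^*=\min_{\mathcal X}f$ and $\mathrm{err}(x)=\max\{f(x)-f^*,g_+(x)\}\ge0$.

**Theorem 2 (Fixed loss).** Under Assumption 1, if $f^t=f$ for all $t$, then Algorithm 1 satisfies, for every $T$,

$$\sum_{t=1}^T\mathrm{err}(x_t)\le C\ln(1+\min\{T,N\}).$$

**Theorem 3 (Varying losses).** Under Assumptions 1–3, if $V_*(T)\le V$, then Algorithm 2 satisfies

$$
\mathrm{Regret}(T)\le C\Big(\tau^{3/2}R\sqrt V+\frac{R^2}{\varsigma\tau}+\ln(1+\min\{\tau,N\})\Big),\qquad
\sum_{t=1}^Tg_+(x_t)\le C\ln(1+\min\{\tau,N\}).
$$

These theorems have three consequences.

1. Let $\mathcal M_T(\mathcal X_0)$ be the minimax expected cost over fixed-loss instances with Slater margin $1/4$. Since $\mathrm{Cost}(T)\le2\sum_t\mathrm{err}(x_t)$, we have
$$\mathcal M_T(\mathcal X_0)=\Theta\big(\ln(1+\min\{T,N\})\big).$$
2. A guarantee $\mathrm{Cost}(T)\le A\sqrt V+B$ that is valid for all $T$ and $V$ needs $B\ge c\ln N$, however large $A$ is.
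3. Taking $\tau=\lceil R^2/\varsigma\rceil$ gives cost $O(R^4\varsigma^{-3/2}\sqrt V+\ln N)$. The optimal additive constant is therefore attained, with no dependence on $K$ or $\varsigma$ in that term.

**Corollary 1.** For a nonzero Banach space $E$, let $\mathcal M_T(E)$ be the supremum of $\mathcal M_T$ over the unit balls of its finite-dimensional subspaces. If $E$ is superreflexive, then $\sup_T\mathcal M_T(E)<\infty$. Otherwise $\mathcal M_T(E)=\Theta(\ln(1+T))$.

## 5 Theoretical Analysis

The lower bound has two ingredients. The first turns the adversary's strategy into random affine functions that have mean zero everywhere, yet are all negative at one common point.

**Lemma 2.** Let $n\le N-1$. On a finite filtered probability space there are adapted $2$-Lipschitz affine functions $h_1,\dots,h_n$ and a random point $u\in\mathcal X_0$ such that, for all $t$ and all $x\in\mathcal X_0$,

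$$\mathbb E[h_t(x)\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[h_t(x)^2\mid\mathcal F_{t-1}]\le4,\qquad h_t(u)\le-\tfrac12 .$$

The second is a function that reveals one coordinate per query and is hard at all scales at once. Its smoothness must not grow with the number $J$ of coordinates. The usual loss of a factor $\log J$ in smoothing a maximum would cancel the harmonic sum that we want to obtain.

**Lemma 3.** For every $J\ge1$ there is a convex $C^2$ function $\Phi:\mathbb R^J\to[0,\infty)$ with the following properties.

a) With respect to $\|\cdot\|_\infty$, the function $\Phi$ is $1$-Lipschitz and $\nabla\Phi$ is $51$-Lipschitz.

b) $\Phi(y)=0$ if $y_j\le-9$ for all $j$.

c) For each $s\in[J]$ there is a $C^2$ function $\Phi_s$ of $y_1,\dots,y_s$ alone with the following property. If $|y_j|\le1/J$ for all $j\ge s$, then $\Phi=\Phi_s$ near $y$ and $\Phi(y)\ge2/s$.

The upper bounds rest on one estimate for each algorithm.

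**Lemma 4.** If an epoch of Algorithm 1 starts with $\mathrm{err}(x)\le\varepsilon$, then it ends with $\mathrm{err}(x)\le7\varepsilon/8$. The errors of the points played in that epoch sum to at most

$$17a+2\varepsilon+3\sqrt{2\varepsilon}\log_2(32/\varepsilon).$$

**Lemma 5.** Under the assumptions of Theorem 3, each $x^{(i)}$ is feasible, and for every $u\in\mathcal X$,

$$\sum_{i=3}^I\big[F_i(x^{(i)})-F_i(u)\big]\le2\Lambda R^2+12bV/\Lambda .$$

The last lemma evaluates the index. Together with Theorems 1 and 2, it gives Table 1 and Corollary 1.

**Lemma 6.**

a) Under Assumption 3, $N\le1+16R^2$.

b) Let $d\ge3$. For the simplex, $N=\Theta(\ln d)$. For the $\ell_p$ ball, $N=\Theta(\min\{p',\ln d\})$ if $1\le p\le2$, and $\ln N=\Theta(\min\{p,\ln d\})$ if $2\le p\le\infty$.

c) $N$ is bounded over the unit balls of the finite-dimensional subspaces of $E$ if and only if $E$ is superreflexive.

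Lemmas 2–6 are proved in Appendices A.3–A.7.

### 5.1 Proof of Theorem 1

A unit functional that norms a diameter of $\mathcal X_0$ gives a $1$-Lipschitz affine function $\xi$ with $\xi(\mathcal X_0)=[0,2]$. Our instances have the form

$$f=\xi/2,\qquad g=P+(\beta-\xi)/2,$$

where $P\ge0$ is convex and vanishes at some $u'\in\mathcal X_0$ with $\xi(u')=\beta$. Then $u'$ is feasible, so $f^*\le\beta/2$ and

$$\mathrm{Cost}(T)\ge\sum_{t=1}^TP(x_t).\tag{1}$$

The Slater point $\breve x$ is a point with $\xi(\breve x)=2$.

Suppose first that $N\le24^4$. Take $P=(\xi-\beta)^2/16$ with $\beta$ uniform on $\{0,1\}$. Both instances are admissible. Since $x_1$ precedes all information about $\beta$, we have $\mathbb EP(x_1)\ge1/64$, which suffices.

Otherwise let $J\ge1$ be the largest integer with $24^4J^5\le N-1$, and put $M=(24J)^4$.

**The instance.** Apply Lemma 2 with $n=JM$, and define

$$y_j(x)=\frac{36}M\sum_{t=(j-1)M+1}^{jM}h_t(x),\qquad P(x)=\kappa\,\Phi(y(x)),\qquad\kappa=\frac1{51\cdot72^2}.$$

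Each $y_j$ is $72$-Lipschitz, and $y_j(u)\le-18$. Thus $P$ is $(1/3672)$-Lipschitz and has a $1$-Lipschitz gradient.

Divide $[0,2]$ into $32$ equal closed intervals. One of them, say $[\beta-1/16,\beta]$, contains $\xi(u)$ with probability at least $1/32$. Call this event $\mathcal A$. After replacing $\xi$ by $2-\xi$ if necessary, we have $\beta\le1$. Note that $\xi$, $\beta$ and $\breve x$ are not random.

On $\mathcal A$, moving from $u$ a fraction at most $1/16$ of the way to $\breve x$ gives a point $u'$ with $\xi(u')=\beta$. Since $\|u'-u\|\le1/8$, we have $y_j(u')\le-9$ for all $j$, and so $P(u')=0$. Moreover, $g(\breve x)\le2/3672-1/2\le-1/4$. Hence on $\mathcal A$ the instance is admissible and (1) holds.

**Information.** Number the queries in order, so that $x_t$ is query $2t-1$. Consider a simulated run in which query $s\le\min\{2T,J\}$ is answered with $\Phi_s$ in place of $\Phi$.

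The $s$-th query $q_s$ of this run depends only on the learner's seed and on the affine functions $y_1,\dots,y_{s-1}$. For $j\ge s$, orthogonality of martingale differences therefore gives

$$\mathbb E\,y_j(q_s)^2\le4\cdot36^2/M.$$

Let $\mathcal G$ be the event that $|y_j(q_s)|\le1/J$ for all such pairs $(s,j)$. By Chebyshev's inequality and a union bound,

$$\Pr(\mathcal G^c)\le4\cdot36^2J^4/M=1/64.$$

It follows that $\Pr(\mathcal G\mid\mathcal A)\ge1/2$.

On $\mathcal G$, Lemma 3c) and induction on $s$ show that the real and simulated runs agree on these queries, and that $P(q_s)\ge2\kappa/s$. Since $P\ge0$ everywhere, (1) gives

$$\mathbb E[\mathrm{Cost}(T)\mid\mathcal A]\ge\frac12\sum_{t\le T,\ 2t-1\le J}\frac{2\kappa}{2t-1}\ge\frac\kappa2\ln(1+\min\{T,J\}).$$

The seed is independent of the instance, so some fixed instance in $\mathcal A$ satisfies the same bound. Finally, $N\le24^4(J+1)^5$ implies $\ln(1+N)\le C\ln(1+J)$. ∎

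### 5.2 Proof of Theorem 2 and Theorem 3

Initially $\mathrm{err}(x)\le2$, so Lemma 4 applies to every epoch by induction. The terms involving $\varepsilon$ have a bounded sum over all epochs. Each value of $\nu$ is used in at most $1+4\ln(2N)/\ln(8/7)$ epochs, so the terms $17a$ sum to $O(\ln N)$.

Next, $4^\nu\le(2N)^\nu\le(2/\varepsilon)^{1/4}$. Epoch $j$ therefore lasts at least $2a^2/\varepsilon\ge(8/7)^{3j/4}$ rounds. Only $O(\ln(1+T))$ epochs begin by round $T$, and each contributes $O(1)$. This proves Theorem 2.

For Theorem 3, consider the first two batches, or all rounds if $T<3b$. Define $\mathrm{err}$ with respect to $f^1$. By Theorem 2 and the convexity of $\mathrm{err}$, the errors in these rounds sum to at most $C\ln(1+\min\{\tau,N\})$. All later decisions are feasible, which proves the violation bound.

In these initial rounds, $f^t-f^1$ is $\sqrt{3bV}$-Lipschitz. Their regret against any feasible point thus exceeds the sum of the errors by at most $2(3b)^{3/2}\sqrt V$. By Lemma 5, the remaining rounds contribute at most

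$$b\big(2\Lambda R^2+12bV/\Lambda\big)\le\frac{48R^2}{\varsigma\tau}+14b^{3/2}R\sqrt V.$$

Since $R\ge1$ and $b\le2\tau$, the regret bound follows. ∎

## 6 Extension to the Probability Simplex Case

Theorem 3 obtains the optimal additive constant by enlarging the coefficient of $\sqrt V$. On the simplex with the $\ell_1$ norm, we show that deterministic learners must pay this price.

Call $(A,B)$ *attainable* if, for all $T$ and $V$, some deterministic learner guarantees $\mathrm{Cost}(T)\le A\sqrt V+B$ on all instances that satisfy Assumptions 1 and 2 with $\varsigma=1/4$ and $V_*(T)\le V$.

**Theorem 4 (Attainable pairs).** Let $d\ge16$. Every attainable pair has $B\ge c\ln\ln d$. For $\ln\ln d\le B\le\ln d$, the pair $\big(C(\ln d)^2B^{-3/2},\,CB\big)$ is attainable.

*Proof.* The first claim follows from Theorem 1 and Lemma 6. For the second, Assumption 3 holds with $R^2=2e^2\ln d$ (Appendix A.7). Apply Theorem 3 with $\tau=\lceil(\ln d)/B\rceil$. ∎

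**Theorem 5 (Trade-off).** Let $d\ge16$. If $(A,B)$ is attainable and $1\le B\le c\ln d/(\ln\ln d)^2$, then

$$A\ge\frac{c\,(\ln d)^2}{B^{3/2}(\ln\ln d)^{7/2}}.$$

Linear losses and one constraint suffice for this bound.

See Appendix B for the proof. At one end of the trade-off, the coefficient $O(\sqrt{\ln d})$ familiar from prediction with experts forces an additive term $(\ln d)^{1-o(1)}$. At the other end, the optimal additive term $O(\ln\ln d)$ forces a coefficient $(\ln d)^{2-o(1)}$. In particular, for deterministic learners the exponent $4$ in the bound $O(R^4\sqrt V+\ln N)$ cannot be lowered in general.

## 7 Conclusion

For normalized smooth problems with first-order access to the constraints, the optimal additive constant in a gradient-variation bound is the logarithm of the cutting index. This is exponentially smaller than a polynomial in the Bregman diameter, but it is unbounded on the simplex and in every non-superreflexive space. We leave open whether Theorem 5 holds for randomized learners, and whether its $\log\log d$ factors can be removed.

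## A Proofs for Sections 3 and 5

### A.1 Preliminary Facts

**(F1)** Let $\Theta(y,\lambda)$ be jointly convex and $C^2$, with $\lambda\in\mathbb R$. Suppose that for each $y$ its minimum in $\lambda$ is attained at a point where $\partial_\lambda^2\Theta>0$. Then $\min_\lambda\Theta$ is convex, and it is $C^2$ by the implicit function theorem. Its gradient is $\nabla_y\Theta$ and its Hessian is at most $\nabla_y^2\Theta$, both evaluated at the minimizer. Indeed, freezing $\lambda$ gives an upper bound that touches at $y$.

**(F2)** If a convex $C^2$ function has second derivative at most $L$ in every unit direction, then its gradient is $L$-Lipschitz. This is the Cauchy–Schwarz inequality for the Hessian.

**(F3)** Let $h$ be convex and $\gamma_l>0$. If $v^+$ minimizes $\Psi=h+\sum_l\gamma_lD(\cdot,v_l)$ on $\mathcal X_0$, then first-order optimality gives $\Psi(u)\ge\Psi(v^+)+(\sum_l\gamma_l)D(u,v^+)$ for all $u\in\mathcal X_0$.

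### A.2 Proof of Lemma 1

Given nested subsets of $\mathcal X_0$, we can maintain a center within distance $1/2$ of the current set, using at most $N$ centers in total. Whenever the current set is too far from the center, we submit it as the adversary's move, repeatedly if necessary.

The same is possible for nested sets $Q_s\subseteq\mathbb B$ with $N^2$ centers. Lift them to

$$\hat Q_s=\{(x,x')\in\mathcal X_0^2:(x-x')/2\in Q_s\}.$$

Maintain a center $z$ for the first projection of $\hat Q_s$. For each such $z$, run a fresh game to maintain a center $z'$ for the nonempty nested sets

$$\{x':(x,x')\in\hat Q_s\text{ for some }x\text{ with }\|x-z\|\le1/2\}.$$

Then $(z-z')/2$ is within $1/2$ of $Q_s$.

We now show by induction that $N^{2\nu}$ centers in the affine hull of $\mathcal X_0$ suffice to stay within $r_\nu=2\cdot2^{-\nu}$ of $S_s$. For $\nu=0$, any point of $\mathcal X_0$ works. While $z$ is the center at level $\nu$, apply the preceding construction to $Q_s=\mathbb B\cap(S_s-z)/r_\nu$, which is nonempty by Assumption 1a). If it returns $w$, use $z+r_\nu w$ as the center at level $\nu+1$.

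Finally, let $v_s$ be a point of $S_s$ nearest to the level-$\nu$ center. Unless that center has changed, $\|v_s-v_{s-1}\|\le2r_\nu$. ∎

### A.3 Proof of Lemma 2

Consider a position from which the adversary can force $j\ge1$ more moves. For each $z\in\mathcal X_0$ it has a move $S_z$ from which it can force $j-1$ more. By separation, there is $\phi_z$ with $\|\phi_z\|_*=1$ such that

$$a_z(x)=\langle\phi_z,x\rangle-\max_{v\in S_z}\langle\phi_z,v\rangle$$

satisfies $a_z(z)>1/2$. Also, $a_z\le0$ on $S_z$ and $|a_z|\le2$ on $\mathcal X_0$.

Finitely many of the open sets $\{a_z>1/2\}$ cover $\mathcal X_0$. By the minimax theorem, some distribution on this finite family has $\mathbb E_za_z(x)\ge1/2$ for all $x\in\mathcal X_0$. Draw $z$ from it, move to $S_z$, and output $h=a_z-\mathbb E_za_z$.

This function is $2$-Lipschitz and is at most $-1/2$ on $S_z$. At each point of $\mathcal X_0$ it has mean zero and variance at most $4$. Repeat the construction $n$ times, and take $u$ in the final position. ∎

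### A.4 Proof of Lemma 3

**Construction.** Let $\sigma$ vanish on $(-\infty,-1]$ and satisfy $\sigma''(z)=(1-|z|)_+$. Then $0\le\sigma'\le1$ and $0\le\sigma''\le1$. Moreover, $\sigma(z)=z$ for $z\ge1$, and $z_+\le\sigma(z)\le\max\{z,1\}$ everywhere. Put

$$w_j=j^{-2},\qquad b_j(y)=\frac{\sigma(y_j+8)-3}{j}.$$

Define $m_1=b_1$ and, for $j\ge2$,

$$z_j=\frac{b_j-m_{j-1}+2w_j}{w_j},\qquad m_j=m_{j-1}-2w_j+w_j\sigma(z_j).$$

Thus $m_j$ is a smoothed maximum of $b_j$ and $m_{j-1}-2w_j$. It is convex and nondecreasing in $(m_{j-1},b_j)$, hence convex in $y$, and $m_j\ge b_j$.

Call $j\ge2$ *linked* at $y$ if $z_j<1$. The index $1$ is never linked. Then

$$m_j\le m_{j-1}-w_j\ \text{ if $j$ is linked},\qquad m_j=b_j\ \text{ otherwise}.\tag{2}$$

With $y^0=(-9,\dots,-9)$, set

$$\Theta(y,\lambda)=\lambda+\sum_{j=1}^Jw_je^{(m_j(y)-\lambda)/w_j},\qquad\Phi(y)=\min_\lambda\Theta(y,\lambda)-\min_\lambda\Theta(y^0,\lambda).$$

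Fact (F1) applies. At the minimizer $\lambda^*$, the weights $p_j=e^{(m_j-\lambda^*)/w_j}$ sum to one. In particular, $\lambda^*\ge m_j$ for all $j$.

**Nonnegativity and part b).** We have $b_j(y)\ge-3/j=b_j(y^0)$, with equality when $y_j\le-9$. Monotonicity gives both claims.

**Part c).** For $j\ge s$ we have $b_j=(5+y_j)/j$. So for $j>s$,

$$m_{j-1}-b_j\ge b_{j-1}-b_j\ge\frac{5-(2j-1)/J}{j(j-1)}>3w_j.$$

Hence $z_j<-1$, and $m_j=m_{j-1}-2w_j$ near $y$. Define $\Phi_s$ by using this recursion for all $j>s$ in $\min_\lambda\Theta(y,\lambda)$, and subtracting the same constant as in $\Phi$. Then $\Phi=\Phi_s$ near $y$.

By (2) and induction, $m_j(y^0)\le-3/j$. Thus

$$\partial_\lambda\Theta(y^0,0)\ge1-\sum_je^{-3j}\ge1/2.$$

Also $\lambda^*\ge b_s\ge4/s$. Monotonicity and convexity now give

$$\Theta(y,\lambda^*)\ge\Theta(y^0,\lambda^*)\ge\Theta(y^0,0)+\lambda^*/2.$$

Therefore $\Phi(y)\ge2/s$.

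**Part a).** Let dots denote derivatives at $y$ in a direction of $\ell_\infty$ norm one. Then $|\dot b_l|\le1/l$ and $\ddot b_l\le1$. Writing $\gamma_l=\sigma'(z_l)$, we have

$$\dot m_l=\gamma_l\dot b_l+(1-\gamma_l)\dot m_{l-1},$$

$$\ddot m_l=\gamma_l\ddot b_l+(1-\gamma_l)\ddot m_{l-1}+\sigma''(z_l)\,l^2(\dot b_l-\dot m_{l-1})^2 .$$

Fix $j$. Let $i\le j$ be the last index that is not linked, and put $r=j-i$. At $i$ we have $\dot m_i=\dot b_i$ and $\ddot m_i=\ddot b_i$. It follows that $|\dot m_l|\le1/i$ for $i\le l\le j$. Since $l/i\le1+r$ on this range,

$$\dot m_j^2/w_j\le(1+r)^2,\qquad\ddot m_j\le1+4r(1+r)^2.\tag{3}$$

A long run of linked indices carries little weight. For linked $l$, inequality (2), together with $m_{l-1}\le\lambda^*$ and $w_l\le w_{l-1}$, gives

$$\frac{m_l-\lambda^*}{w_l}\le\frac{m_{l-1}-\lambda^*}{w_{l-1}}-1.$$

Thus $p_j\le e^{-r}p_i$. Group the indices $j$ according to $i$. By (F1) and (3),

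$$\ddot\Phi\le\sum_jp_j\big(\dot m_j^2/w_j+\ddot m_j\big)\le1+\sum_{r\ge0}e^{-r}(1+r)^2(1+4r)\le51.$$

For the last step, the series equals $\frac{1+x}{(1-x)^3}+\frac{4x(4+2x)}{(1-x)^4}$ at $x=1/e$, which is less than $50$. Finally, $|\dot\Phi|=|\sum_jp_j\dot m_j|\le1$, and (F2) completes the proof. ∎

### A.5 Proof of Lemma 4

**Levels.** Put $\zeta=f^*-f(x^\circ)+\varepsilon\in[0,4]$. Once $\lambda\ge\zeta$, the set $S$ contains an optimal feasible point. Hence $\lambda\le\max\{\varepsilon/2,2\zeta\}$ throughout, and $\lambda$ takes at most $\log_2(32/\varepsilon)$ values. By Lemma 1, there are at most $N^{2\nu}\log_2(32/\varepsilon)$ null steps.

**Progress.** A serious step from $x$ to $x^+$ has $\|x^+-y\|\le\theta a$. For $h\in\{f,g_1,\dots,g_K\}$, smoothness and convexity give

$$h(x^+)\le(1-\theta)h(x)+\theta\,h[y](v')+\theta^2a^2/2.$$

After $i\le n$ serious steps, let $w=1-(1-\theta)^i\le1/2$. Since $n\theta^2a^2/2\le\varepsilon/16$ and $\lambda$ is nondecreasing,

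$$g_k(x)\le(1-w)\varepsilon+\varepsilon/16,$$

$$f(x)-f^*\le(1-w)\varepsilon-\zeta+w\lambda+\varepsilon/16\le(1-w/2)\varepsilon+\varepsilon/16.$$

The last inequality uses $\lambda\le\varepsilon/2+2\zeta$ and $w\le1/2$. Thus $\mathrm{err}(x)\le2\varepsilon$ during the epoch. At its end $w\ge1-e^{-1/2}>3/8$, so $\mathrm{err}(x)\le7\varepsilon/8$.

**Played points.** The function $\mathrm{err}$ is $1$-Lipschitz. A serious step has $\mathrm{err}(y)\le\mathrm{err}(x^+)+\theta a$. Since $a\le4$, these steps contribute at most

$$n(2\varepsilon+\theta a)\le4a^2+2\varepsilon+a/2\le17a+2\varepsilon.$$

A null step has $\mathrm{err}(y)\le2\varepsilon+2\theta\le3\cdot4^\nu\varepsilon$. These steps contribute at most $3\varepsilon(2N)^{2\nu}\log_2(32/\varepsilon)$. The choice of $\nu$ gives $\varepsilon(2N)^{2\nu}\le\sqrt{2\varepsilon}$. ∎

### A.6 Proof of Lemma 5

Convexity shows that $x^{(i)}$ is feasible. Also $\|x^{(i)}-\bar x_\tau\|\le\mu g_+(\bar x_\tau)$, so $F_i(x^{(i)})\le\psi(\bar x_\tau)$, where $\psi=F_i+\mu g_+$.

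The convex model $\hat\psi_s=F_i[y_s]+\mu\hat g_s$ satisfies

$$\hat\psi_s\le\psi\le\hat\psi_s+\tfrac{1+\mu}2\|\cdot-y_s\|^2.$$

Since $\bar x_s-y_s=(\alpha_s/\bar\alpha_s)(v_s-v_{s-1})$, $\alpha_s^2/\bar\alpha_s\le4/\tau^2$ and $\Lambda\ge4(1+\mu)/\tau^2$, we obtain

$$\bar\alpha_s\psi(\bar x_s)\le\bar\alpha_{s-1}\psi(\bar x_{s-1})+\alpha_s\hat\psi_s(v_s)+\Lambda D(v_s,v_{s-1}).\tag{4}$$

For feasible $u$ we have $\hat g_s(u)=0$. Fact (F3) gives

$$
\begin{aligned}
\alpha_s\big[\langle\nabla\hat F_i(y_s),v_s-u\rangle+\mu\hat g_s(v_s)\big]
&\le\Lambda\big[D(u,v_{s-1})-D(u,v_s)-D(v_s,v_{s-1})\big]\\
&\quad+\alpha_s\Lambda\big[D(u,z_i)-D(u,v_s)-D(v_s,z_i)\big].
\end{aligned}\tag{5}
$$

Write $v_{i,s}$ for the iterates that prepare batch $i$, and put $e_{i,s}=(\nabla F_i-\nabla\hat F_i)(y_s)$. Sum (4) and (5) over $s$, and use $F_i[y_s](u)\le F_i(u)$. This gives

$$F_i(x^{(i)})-F_i(u)\le\Lambda\big[2D(u,z_i)-W_i(u)\big]-\frac\Lambda2\sum_s\alpha_s\|v_{i,s}-z_i\|^2+\sum_s\alpha_s\langle e_{i,s},v_{i,s}-u\rangle.\tag{6}$$

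Applying (F3) to the definition of $z_{i+1}$ gives

$$0\le\Lambda\big[W_i(u)-2D(u,z_{i+1})\big]-\frac\Lambda2\sum_s\alpha_s\|z_{i+1}-v_{i,s}\|^2+\langle e_{i-1},u-z_{i+1}\rangle.\tag{7}$$

For the analysis only, set $v_{I+1,s}=z_{I+1}$ for all $s$, so that $W_{I+1}=2D(\cdot,z_{I+1})$. Define $z_{I+2}$ by the same rule as before. Put

$$U_i=\sum_s\alpha_s\big(\|v_{i,s}-z_i\|^2+\|z_{i+1}-v_{i,s}\|^2\big),\qquad\delta_i=\max_{\mathcal X_0}\|\nabla F_i-\nabla\hat F_i\|_*.$$

Adding (6) for $3\le i\le I$ and (7) for $3\le i\le I+1$ yields

$$\sum_{i=3}^I\big[F_i(x^{(i)})-F_i(u)\big]\le2\Lambda R^2-\frac\Lambda2\sum_{i=3}^{I+1}U_i+\sum_{i=3}^I\sum_s\alpha_s\langle e_{i,s},v_{i,s}-z_{i+2}\rangle.$$

We have $\|z_{i+2}-z_{i+1}\|\le\sqrt{2U_{i+1}}$. So the $i$-th term of the last sum is at most

$$\delta_i\big(\sqrt{U_i}+\sqrt{2U_{i+1}}\big)\le\frac\Lambda4(U_i+U_{i+1})+\frac{3\delta_i^2}\Lambda.$$

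Finally, $\delta_i$ is at most the sum of the $2b$ one-step gradient changes in batches $i-1$ and $i$. By Cauchy–Schwarz, $\sum_i\delta_i^2\le4bV$. ∎

### A.7 Proof of Lemma 6

Let $\Psi:\mathcal X_0\to[0,L]$ be continuous and convex. Suppose that

$$\tfrac12\Psi(x)+\tfrac12\Psi(y)-\Psi\big(\tfrac{x+y}2\big)\ge\delta\quad\text{whenever }\|x-y\|>1/2.$$

Let the player name a minimizer of $\Psi$ on the current position. The midpoint of two consecutive centers lies in the earlier position, so $\Psi$ increases by at least $2\delta$ with each move. Hence

$$N\le1+L/(2\delta).\tag{8}$$

**Part a).** Take $\Psi=D(\cdot,z)$ for a fixed $z$, with $\delta=1/32$.

**Part b), $p\le2$.** For $1<p\le2$, the function $\|x\|_p^2/(2(p-1))$ is $1$-strongly convex in $\ell_p$, and gives $R^2\le2p'$. For $p\le p_0=1+1/\ln d$ we have $\|x\|_{p_0}\le\|x\|_p\le e\|x\|_{p_0}$. So the function $\frac{e^2\ln d}2\|x\|_{p_0}^2$ gives $R^2\le2e^2\ln d$. This also applies to the simplex, and part a) gives the upper bounds.

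For the lower bound, take $j<p'$ with $2^j\le d$. The adversary keeps the convex hull of $m$ basis vectors, starting with $m=2^j$. Split them into two halves. The functional with coefficient $m^{-1/p'}$ on one half and $-m^{-1/p'}$ on the other has dual norm one. Hence the hull of one half is at distance at least $m^{-1/p'}>1/2$ from the named center. This forces $j$ moves.

**Part b), $p\ge2$.** The Euclidean divergence gives $R^2\le2d$. For finite $p$, Clarkson's inequality gives (8) with $\Psi=\|\cdot\|_p^p$ and $\delta=4^{-p}$. Thus $N\le1+\min\{32d,4^p\}$.

Conversely, let $n\le d$ and $n<2^p$. In move $i\le n$, the adversary fixes coordinate $i$ to $\pm n^{-1/p}$, with the sign opposite to that of the center. This forces $n$ moves.

**Part c).** A superreflexive space has an equivalent uniformly convex norm (Enflo, 1972). The square of that norm is uniformly convex on bounded sets, so (8) applies with $L$ and $\delta$ independent of the subspace.

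If $E$ is not superreflexive, we use the criterion of James (1972). For every $n$ there are $x_1,\dots,x_n$ in the unit ball and $\phi_1,\dots,\phi_n$ in the dual unit ball with $\phi_i(x_j)=\frac34\mathbf 1\{i\le j\}$.

Take $n=2^L$, work in the span of these points, and run the selector with $\nu=4$, starting from their convex hull. The hulls of the two halves of any interval of indices are at distance at least $3/4$. One of them is therefore at distance at least $3/8$ from the last selected point, and we present that hull next. This forces $L$ movements larger than $1/4$. Lemma 1 gives $N^8\ge L$, and $L$ is arbitrary. ∎

## B Proofs for Section 6

### B.1 A Local Smooth Maximum

For $w\in\mathbb R^m$ with $m\ge3$, let $q=1+\ln m$. For $\chi>0$, define

$$\mathrm{smax}(w)=\min_\lambda\Big\{\lambda+\frac\chi q\sum_i\Big(1+\frac{w_i-\lambda}\chi\Big)_+^q\Big\}-\frac\chi q.$$

At the minimizer, the numbers $a_i=(1+(w_i-\lambda)/\chi)_+$ satisfy $\sum_ia_i^{q-1}=1$. In particular, $\lambda\ge\max_iw_i$. We use three consequences.

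- Coordinates more than $\chi$ below the maximum can be deleted from the sum, with $q$ unchanged, without changing the function locally.
- We have $\mathrm{smax}(w)\ge\max_iw_i$, with equality if all other coordinates can be deleted. Indeed, the expression with a single coordinate equals that coordinate.
- In $\ell_\infty$, the function is $1$-Lipschitz and its gradient is $(3q/\chi)$-Lipschitz. This follows from (F1), (F2) and the bound $\sum_ia_i^{q-2}\le m^{1/(q-1)}=e$, which is Hölder's inequality.

### B.2 Proof of Theorem 5

Let $n=\lfloor\ln d/(12\ln\ln d)\rfloor$. Let $\tau$ be the largest power of two not exceeding $n/(9216B\ln\ln d)$. If the constant in the hypothesis is small enough, then $4\le\tau\le n$. Put

$$r=\tau^{-1/2},\quad\chi=\frac r{8\tau},\quad q=1+\ln(n\tau+1)\le3\ln\ln d,\quad\eta=\frac1{96q\tau^2},\quad\rho=\frac1{64n^4}.$$

There are $n$ phases of $\tau/2$ rounds each. We may assume that the learner uses every probe, so each phase contains $\tau$ queries.

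**Labels.** Index the coordinates by $l=0,\dots,d-1$, and let $H$ be a $\tau\times\tau$ Hadamard matrix. For each phase $j$ and each $l\ge1$, draw an independent label $L_j(l)\in\mathbb R^\tau$. It is zero with probability $1-\rho$, and otherwise uniform among the $2\tau$ signed columns of $H$. Set $L_j(0)=0$, and define

$$Y_j(x)=\sum_lx(l)L_j(l),\qquad\kappa_j(x)=\sum_{l:\,L_j(l)\ne0}x(l).$$

On the simplex, $\|Y_j(x)\|_\infty\le\kappa_j(x)$.

**The instance.** We will choose permutations $\pi_j$ of $[\tau]$ and signs $\epsilon_{j,s}$ below. They determine the $2$-Lipschitz affine *pieces*

$$w_{j,s}(x)=\epsilon_{j,s}Y_j(x)_{\pi_j(s)}+r\kappa_j(x)-\frac r4-\frac{sr}{4\tau}.$$

Define

$$P(x)=\frac\chi{12q}\,\mathrm{smax}\big(0,(w_{j,s}(x))_{j,s}\big),\qquad g(x)=P(x)-\frac{x(0)}2.$$

Then $P\ge0$, and $g$ satisfies Assumption 1b). At the vertex with index $0$, all pieces are below $-r/4$, so $g=-1/2$ there. This vertex is the Slater point.

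In round $t\in[\tau/2]$ of phase $j$, the loss is

$$\frac{x(0)}2-\eta_t\kappa_j(x),\qquad\eta_t=\frac{4\eta}\tau\min\{t,\tau/2-t\}.$$

The total variation is at most $V=8n\eta^2/\tau$.

**The resisting choices.** Simulate the learner for this $V$ and $T=n\tau/2$. At query $s$ of phase $j$, say $x$, choose $\pi_j(s)$ to be an unused index with the largest value of $|Y_j(x)_i|$. Choose $\epsilon_{j,s}$ to make that coordinate nonnegative. Answer the query using only the zero entry and the pieces defined so far.

In this simulation, queries made before phase $j$ are independent of $L_j$. By Markov's inequality and a union bound, with probability at least $1-16\rho n^2\tau^{3/2}\ge3/4$, we have

$$\kappa_j(x)\le r/16\quad\text{for every $j$ and every query $x$ made before phase $j$.}\tag{9}$$

Next, a given sequence of $n$ nonzero labels occurs at a given coordinate with probability at least $(128n^5)^{-n}$. The choice of $n$ ensures $d-1\ge(128n^5)^{2n}$. So all $(2\tau)^n$ such sequences occur, except with probability at most

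$$(2n)^n\exp\big(-(128n^5)^n\big)\le1/4.$$

Fix labels for which this event and (9) both hold.

At each query, the undefined pieces of the current phase are at least $r/(4\tau)=2\chi$ below the piece just defined. By (9), the pieces of later phases are at most $-r/8\le-2\chi$. By Appendix B.1, the simulated answers are therefore the true answers for the final function $g$.

**The comparator.** Every $Y\in\{\pm r\}^\tau$ lies in the convex hull of the signed columns of $H$, because

$$\|H^{-1}Y\|_1\le\sqrt\tau\,\|H^{-1}Y\|_2=1.$$

For each $j$, choose a distribution on the signed columns whose mean has coordinate $\pi_j(s)$ equal to $-r\epsilon_{j,s}$ for all $s$. Since every sequence of nonzero labels occurs, the product of these distributions defines a point $u$ of the simplex.

This point has $u(0)=0$ and $\kappa_j(u)=1$ for all $j$. All pieces at $u$ are below $-r/4$. Thus $g(u)=0$, and $u$ is feasible.

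**The cost.** When $x$ is played in round $t$ of phase $j$, its regret against $u$ plus $g(x)$ equals

$$P(x)+\eta_t(1-\kappa_j(x)).$$

If $\kappa_j(x)\le3/4$, this is at least $\eta_t/4$. Otherwise the piece defined at this query is at least $r/4$, so

$$P(x)\ge\chi r/(48q)=\eta/4\ge\eta_t/4.$$

Since $\sum_t\eta_t=\eta\tau/4$ in each phase, attainability implies

$$\frac{n\eta\tau}{16}\le\mathrm{Cost}(T)\le A\eta\sqrt{8n/\tau}+B.$$

The choice of $\tau$ gives $B\le n/(3072q\tau)=n\eta\tau/32$. Therefore

$$A\ge\frac{\sqrt n\,\tau^{3/2}}{32\sqrt8}\ge\frac{c\,(\ln d)^2}{B^{3/2}(\ln\ln d)^{7/2}}.\qquad∎$$
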